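# Sharp Error Bounds and Exactness Conditions for Convex Quadratic Relaxations of Nonconvex Quadratic Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

A nonconvex quadratic can be relaxed by writing it as a difference of two convex quadratics and replacing the second by an affine overestimator. Mitchell, Pang and Yu showed that such cuts, together with the McCormick inequalities, give the convex envelope of a bilinear term on certain hexagons and diamonds. We show that for a quadratic with $k\ge1$ negative eigenvalues, on any convex body in any dimension, a single cut has maximum error at most $\Lambda_k^2$ times that of the convex envelope. Here $\Lambda_k$ is the projection constant of $k$-dimensional Euclidean space. The factors $\Lambda_k^2=1,\ 16/\pi^2,\ 9/4,\ldots$ are best possible for these cuts, for every $k$. We also find all planar convex bodies on which the Mitchell–Pang–Yu and McCormick inequalities give the convex envelope. For nonsingular quadratic forms, we find all full-dimensional polytopes on which difference-of-convex cuts alone give it.

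**Keywords:** quadratically constrained quadratic programs; convex envelopes; d.c. decompositions; projection constants.

## 1 Introduction

We consider convex relaxations of a constraint of the form

$$q(x):=x^TQx\le\sigma,\qquad x\in K, \tag{1}$$

where $Q$ is a symmetric $n\times n$ matrix and $K\subseteq\mathbb R^n$ is a convex body, that is, a compact convex set with nonempty interior. In a quadratically constrained quadratic program, $K$ is typically the projection of a convex relaxation onto the variables that appear in $q$. The tightest convex relaxation of (1) replaces $q$ by its convex envelope $\check q$ over $K$. A convex quadratic underestimator is much easier to use, and we ask how much is lost by using one.

For $q=x_1x_2$, McCormick [16] and Al-Khayyal and Falk [1] gave the envelope over a box, and Linderoth [11] gave it over certain triangles. Mitchell, Pang and Yu [17] proposed the convex quadratic underestimators

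$$f_\alpha(x)=x_1x_2-\frac{(x_1-\alpha x_2-L_\alpha)(U_\alpha-x_1+\alpha x_2)}{4\alpha},\qquad\alpha>0, \tag{2}$$

where $L_\alpha$ and $U_\alpha$ are the minimum and maximum of $x_1-\alpha x_2$ over $K$. They proved that one such function, with the McCormick inequalities, gives the envelope over certain symmetric hexagons and over diamonds [17, Propositions 1–4]. They also discussed a version for general $Q$ based on eigenvectors.

Envelopes over more general regions are now available. Anstreicher and Burer [3] gave semidefinite representations over triangulated polytopes of dimension at most three. Locatelli and Schoen [15] and Locatelli [13, 14] treated arbitrary convex polygons, and Göß et al. [6] treated nonconvex ones. These envelopes have affine, quadratic and rational pieces. Santana and Dey [19] showed that the convex hull of one quadratic equation over a polytope has a second order cone representation, which may be exponentially large.

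The choice of a difference-of-convex (d.c.) decomposition has been studied separately. Bomze and Locatelli [4] examined undominated decompositions, Zheng et al. [21] optimized over parametric families, and Anstreicher [2] compared d.c. bounds with semidefinite bounds. Kalton et al. [9] characterized the quadratic forms on a Banach space that are differences of nonnegative forms. To our knowledge, this literature does not determine the worst case loss of the best decomposition relative to the envelope.

We determine this loss, measured by the maximum error over $K$. Let

$$\Lambda_k:=\frac{2\,\Gamma(k/2+1)}{\sqrt\pi\,\Gamma((k+1)/2)},\qquad\text{so that}\quad\Lambda_1=1,\quad\Lambda_2=\frac4\pi,\quad\Lambda_3=\frac32. \tag{3}$$

This is the projection constant of $k$-dimensional Euclidean space [7, 18]. If $Q$ has $k\ge1$ negative eigenvalues, then on every convex body a single d.c. cut has maximum error at most $\Lambda_k^2$ times that of $\check q$ (Theorem 1). No smaller factor is valid in all dimensions, even if all d.c. cuts are used together (Theorem 2). In particular, one function (2) matches the maximum error of the envelope on every planar convex body.

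We also replace the sufficient conditions for exactness in [17] by necessary and sufficient ones. In the plane, (2) and the McCormick inequalities give $\check q$ precisely on a five-parameter family of possibly degenerate octagons, up to translation and scaling of the variables (Theorem 3). For nonsingular $Q$ and a polytope $K$, d.c. cuts alone give $\check q$ precisely when $K$ is a product that separates the concave and convex parts of $q$ (Theorem 4).

The cuts are defined in §2. We treat one negative eigenvalue in §3 and the general case in §4. The matching examples are in §5, and the exactness results are in §6 and §7.

## 2 Convex quadratic cuts and their errors

For symmetric matrices we write $N[x]=x^TNx$ and $\langle N,S\rangle=\operatorname{tr}(NS)$. A *d.c. cut* is a function

$$f(x)=P[x]-\ell(x),\qquad\text{where } Q=P-N,\quad P,N\succeq0,\quad \ell\text{ is affine},\quad \ell(x)\ge N[x]\text{ on }K. \tag{4}$$

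Its *residual* $r=q-f=\ell-N[\cdot]$ is concave, and is nonnegative on $K$. A special case is a *secant cut*

$$f(x)=q(x)-\sum_i(a_i^Tx-L_i)(U_i-a_i^Tx),\qquad Q+\sum_ia_ia_i^T\succeq0, \tag{5}$$

where the sum is finite and $[L_i,U_i]$ is the range of $a_i^Tx$ on $K$. The functions (2) and the eigenvector relaxation in [17] are secant cuts.

The *error* of an underestimator $f$ of $q$ is $\operatorname{err}(f):=\sup_K(q-f)$. Every convex underestimator has error at least

$$\gamma=\gamma(K,q):=\operatorname{err}(\check q).$$

We describe convex combinations by random points $X$ of $K$. The pairs $(\mathbb EX,\mathbb EXX^T)$ form the compact convex set

$$\mathcal M:=\operatorname{conv}\{(x,xx^T):x\in K\},$$

and each pair is realized by a finitely supported $X$. Since $\check q(x)=\min\{\mathbb Eq(X):\mathbb EX=x\}$, we have

$$\gamma=\max_X\ -\langle Q,\operatorname{Cov}X\rangle. \tag{6}$$

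Taking $X$ uniform on two points gives

$$\delta:=\tfrac14\max_{y,z\in K}\bigl(-q(y-z)\bigr)\ \le\ \gamma. \tag{7}$$

If $Q$ has a negative eigenvalue then $\delta>0$, because $K$ has interior points.

The following standard observation locates the points where an underestimator meets the envelope.

**Lemma 1.** *Let $f$ be the sum of $P[\cdot]$, with $P\succeq0$, and an affine function. Assume $r=q-f\ge0$ on $K$. Then $f(x)=\check q(x)$ if and only if $x$ is a convex combination of points $z_i\in K$ with $r(z_i)=0$ and $P(z_i-x)=0$.*

*Proof.* If $x=\sum t_iz_i$ is a convex combination of points of $K$ with positive weights, then

$$\sum t_iq(z_i)-f(x)=\sum t_ir(z_i)+\sum t_iP[z_i-x].$$

All terms on the right are nonnegative. The minimum of the left side over such combinations is attained and equals $\check q(x)-f(x)$. □

## 3 Choosing a cut when there is one negative eigenvalue

In this case a cut of least error can be read off from an optimal pair in (7).

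**Proposition 1.** *Assume $Q$ has exactly one negative eigenvalue. Let $y,z$ attain the maximum in (7), and put $d=y-z$ and $a=-Qd/(2\sqrt\delta)$. Then*

$$f(x)=q(x)-(a^Tx-a^Tz)(a^Ty-a^Tx)$$

*is a secant cut, and $\operatorname{err}(f)=\delta=\gamma$.*

*Proof.* We have $a^Td=2\sqrt\delta$, so $(Q+aa^T)d=0$. The hyperplane $a^Tx=0$ is $Q$-orthogonal to $d$. Hence $q\ge0$ on it, since otherwise $q$ would be negative definite on a two-dimensional subspace. It follows that $Q+aa^T\succeq0$.

The point $d$ minimizes $q$ over the convex set $K-K$. The first order condition gives $a^Td'\le a^Td$ for all $d'\in K-K$. Taking $d'=x-z$ and $d'=y-x$ shows that $a^Tz\le a^Tx\le a^Ty$ on $K$. Thus $f$ is a secant cut, and

$$\gamma\le\operatorname{err}(f)\le(a^Td)^2/4=\delta\le\gamma.\qquad\square$$

Write $q(x)=\|Gx\|^2-(b^Tx)^2$. An optimal pair $y,z$ is then obtained from

$$\max_{\tau,y,z}\ \{\tau:\ \|(\tau,G(y-z))\|\le b^T(y-z),\ \ y,z\in K\},$$

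which is a second order cone program when $K$ is a polytope. For $q=x_1x_2$, the resulting cut is (2) with $\alpha=-d_1/d_2$.

**Example 1.** Take $q=x_1x_2$ on the region $0\le x_1\le6$, $0\le x_2\le3$, $x_1-6x_2\ge-12$ of [17, Example 1]. Here $d=(6,-2)$, so $f_3$ and the convex envelope both have error $3$. The cut $f_6$ associated with the sloping facet has error $27/8$. The eigenvector cut $f_1$ has error $4$, and the McCormick bound has error $9/2$.

## 4 Using nonorthogonal diagonalization

Now let $Q$ have $k\ge1$ negative eigenvalues, counted with multiplicity. Let $\theta$ be uniform on the unit sphere of $\mathbb R^k$. Then

$$c_k:=\mathbb E|\theta_1|=\frac{\Gamma(k/2)}{\sqrt\pi\,\Gamma((k+1)/2)}=\frac{\Lambda_k}{k}.$$

By (3), $\Lambda_k\Lambda_{k+1}=2(k+1)/\pi$ for $k\ge0$. Also, $\Lambda_k$ increases with $k$ because $\Gamma$ is log-convex. Therefore

$$\frac{2k}\pi\le\Lambda_k^2\le\frac{2(k+1)}\pi. \tag{8}$$

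For $\Sigma\succeq0$, let $T(\Sigma)$ be the sum of the absolute values of the negative eigenvalues of $\Sigma^{1/2}Q\Sigma^{1/2}$. There are at most $k$ of these, since $\Sigma^{1/2}$ maps the span of their eigenvectors injectively to a subspace on which $q$ is negative definite.

The next lemma is the main estimate. Its proof builds chords of $K$ by reweighting a random point, and then averages over the sphere. The averaging device is familiar from the computation of projection constants.

**Lemma 2.** *If $\Sigma$ is the covariance of a random point $X$ of $K$, then $T(\Sigma)\le\Lambda_k^2\,\delta$.*

*Proof.* Let $-\lambda_1,\ldots,-\lambda_p$ be the negative eigenvalues of $\Sigma^{1/2}Q\Sigma^{1/2}$, with orthonormal eigenvectors $v_1,\ldots,v_p$. We may assume $1\le p\le k$. Write $T=\sum\lambda_i$.

Each $v_i$ is in the range of $\Sigma^{1/2}$, say $v_i=\Sigma^{1/2}b_i$. The random variables $u_i=b_i^T(X-\mathbb EX)$ satisfy

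$$\mathbb Eu=0,\qquad\mathbb Euu^T=I,\qquad\mathbb E[u_iX]=\Sigma^{1/2}v_i.$$

Fix a nonzero $a\in\mathbb R^p$ and put $g=a^Tu$. The positive and negative parts of $g$ satisfy $\mathbb Eg_+=\mathbb Eg_-=\frac12\mathbb E|g|>0$. By convexity, the points

$$y=\frac{\mathbb E[g_+X]}{\mathbb Eg_+},\qquad z=\frac{\mathbb E[g_-X]}{\mathbb Eg_-}$$

belong to $K$. Their difference is $2\Sigma^{1/2}(\sum_i a_iv_i)/\mathbb E|g|$. Hence (7) gives

$$\Bigl(\sum_i\lambda_ia_i^2\Bigr)^{1/2}\le\sqrt\delta\ \mathbb E|a^Tu|, \tag{9}$$

and this also holds for $a=0$.

Set $a_i=\sqrt{\lambda_i}\,\theta_i$ for $i\le p$, with $\theta$ independent of $X$, and average (9) over $\theta$. By the Cauchy–Schwarz inequality and $\sum_{i\le p}\theta_i^2\le1$, the left side is at least $\sum\lambda_i\theta_i^2$, whose mean is $T/k$. By rotational invariance, the mean of the right side is

$$\sqrt\delta\,c_k\,\mathbb E\Bigl(\sum_i\lambda_iu_i^2\Bigr)^{1/2}\le c_k\sqrt{\delta T}.$$

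Thus $T\le k^2c_k^2\,\delta$. □

Duality turns this estimate into a cut. The rank reduction at the end of the proof is the passage to an undominated decomposition, as in [4].

**Theorem 1.** *Let $K$ be a convex body and let $Q$ have $k\ge1$ negative eigenvalues. There is a d.c. cut $f$ with*

$$\operatorname{err}(f)\le\Lambda_k^2\,\delta\le\Lambda_k^2\,\gamma(K,q).$$

*The cut can be chosen so that, in (4), $N$ has rank $k$ and the rank of $P$ is the number of positive eigenvalues of $Q$.*

*Proof.* We use the minimax theorem [20]: the infimum and supremum of a continuous convex–concave function over two convex sets can be interchanged if one of the sets is compact.

For $N\succeq0$, define

$$\rho(N):=\min_{c\in K}\max_{x\in K}N[x-c]=\min_{c\in K}\ \max_{(\bar x,S)\in\mathcal M}\bigl(\langle N,S\rangle-2c^TN\bar x+N[c]\bigr).$$

After interchanging the minimum and maximum, the best choice of $c$ is $\bar x$. Hence

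$$\rho(N)=\max_{(\bar x,S)\in\mathcal M}\langle N,S-\bar x\bar x^T\rangle. \tag{10}$$

Let $\mathcal N=\{N:N\succeq0,\ Q+N\succeq0\}$. The expression maximized in (10) is linear in $N$ and concave in $(\bar x,S)$. A second interchange gives

$$\inf_{N\in\mathcal N}\rho(N)=\sup_X\ \inf_{N\in\mathcal N}\langle N,\operatorname{Cov}X\rangle. \tag{11}$$

Fix $\Sigma=\operatorname{Cov}X$ and let $\Sigma_\epsilon=\Sigma+\epsilon I$ with $\epsilon>0$. Split $\Sigma_\epsilon^{1/2}Q\Sigma_\epsilon^{1/2}=J_+-J_-$ into its positive and negative spectral parts. Then $N=\Sigma_\epsilon^{-1/2}J_-\Sigma_\epsilon^{-1/2}$ belongs to $\mathcal N$, and

$$\langle N,\Sigma\rangle\le\langle N,\Sigma_\epsilon\rangle=T(\Sigma_\epsilon).$$

Letting $\epsilon\to0$ and using Lemma 2, we see that (11) is at most $\Lambda_k^2\delta$.

Some random point of $K$ has positive definite covariance. So by (10), the continuous function $\rho$ has compact sublevel sets in $\mathcal N$, and its infimum is attained. We obtain $N\in\mathcal N$ and $c\in K$ with

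$$0\le N[x-c]\le\Lambda_k^2\delta\qquad\text{for all }x\in K. \tag{12}$$

The function $f(x)=q(x)+N[x-c]-\Lambda_k^2\delta$ is then a d.c. cut with the required error.

To obtain the ranks, replace $N$ by a matrix of least trace in the compact set $\{N'\in\mathcal N:N'\preceq N\}$. This preserves (12). If the ranges of $N$ and $P=Q+N$ shared a nonzero vector $b$, then $N-\epsilon bb^T$ would lie in $\mathcal N$ for small $\epsilon>0$, contradicting minimality. So $q$ is a sum of $\operatorname{rank}P$ squares minus a sum of $\operatorname{rank}N$ squares, and all the linear forms involved are linearly independent. Sylvester's law of inertia gives the ranks. □

The cut in Theorem 1 diagonalizes $q$ in a basis adapted to $K$, and bounds the $k$ negative squares jointly. If each square is instead bounded by its own secant, the optimal factor becomes $k$. By (8), this is strictly larger than $\Lambda_k^2$ for $k\ge2$.

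**Proposition 2.** *Under the assumptions of Theorem 1, there is a secant cut with error at most $k\delta\le k\gamma$. For $q=-\|x\|^2$ on the unit ball of $\mathbb R^k$, every secant cut has error at least $k\gamma$.*

*Proof.* Let $h$ be the support function of $D=\frac12(K-K)$. The $i$th product in (5) is at most $h(a_i)^2$. So it suffices to find $N$ with $Q+N\succeq0$ in the compact set

$$\mathcal S=\operatorname{conv}\{aa^T:h(a)^2\le k\delta\}.$$

Suppose there is none. By separation, there is a nonzero $\Sigma\succeq0$ with $\langle Q+N,\Sigma\rangle<0$ for all $N\in\mathcal S$. Scale it so that $\max\{\Sigma[a]:h(a)\le1\}=1$. Then $\langle Q,\Sigma\rangle<-k\delta$.

On the other hand, $\|\Sigma^{1/2}a\|\le h(a)$ for all $a$, so $\Sigma^{1/2}$ maps the unit ball into $D$. Since $q\ge-\delta$ on $D$, every eigenvalue of $\Sigma^{1/2}Q\Sigma^{1/2}$ is at least $-\delta$. At most $k$ of them are negative, so $\langle Q,\Sigma\rangle\ge-k\delta$, a contradiction.

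On the ball, $\check q=-1$ and $\gamma=1$. The residual of (5) at the origin is $\sum\|a_i\|^2$, which is at least $k$ because $\sum a_ia_i^T\succeq I$. □

## 5 Worst case examples on simplices and cubes

We now show that the constant in Theorem 1 is optimal. The examples combine $k$ concave directions with a large convex penalty on the remaining directions. In the limit, the error of the envelope is controlled by the $k$-dimensional slices of $K$.

**Lemma 3.** *Let $K$ be a convex body in a Euclidean space $H$. Let $\Theta:\mathbb R^k\to H$ be linear with a left inverse $\Theta^+$, and for $M>0$ put*

$$q_M(x)=M\|x-\Theta\Theta^+x\|^2-\|\Theta^+x\|^2. \tag{13}$$

*Then $q_M$ has exactly $k$ negative eigenvalues. If each slice $\{a:x+\Theta a\in K\}$, $x\in K$, has circumradius at most $R$, then $\lim_{M\to\infty}\gamma(K,q_M)\le R^2$.*

*Proof.* The first claim follows from $H=\operatorname{range}\Theta\oplus\ker\Theta^+$.

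By (6), $\gamma(K,q_M)$ is nonincreasing in $M$. Let $X_M$ attain (6) and put $Z_M=X_M-\mathbb EX_M$. Then

$$0\le\gamma(K,q_M)=\mathbb E\|\Theta^+Z_M\|^2-M\,\mathbb E\|Z_M-\Theta\Theta^+Z_M\|^2.$$

The first expectation is bounded, so the second tends to zero. Along a subsequence, the moments of $X_M$ converge in $\mathcal M$ to those of a random point $X$. Then $X=\mathbb EX+\Theta Y$ almost surely, where $Y$ has mean zero and lies in a single slice. The limit of $\gamma(K,q_M)$ is therefore at most $\mathbb E\|Y\|^2=\min_c\mathbb E\|Y-c\|^2\le R^2$. □

We bound the slices using an inequality of Linhart [12], and recall its short proof for completeness. Let $h_S$ denote the support function of $S$.

**Lemma 4 (Linhart).** *If $S\subseteq\mathbb R^k$ is nonempty and compact with circumradius $R$, then $\mathbb Eh_S(\theta)\ge c_kR$.*

*Proof.* The cases $k=1$ and $R=0$ are immediate. Otherwise, normalize so that the smallest ball containing $S$ is the unit ball. Then $S$ contains finitely many distinct unit vectors $v_j$ whose convex hull contains $0$. In particular $\max_jv_j^T\theta\ge0$ for all $\theta$.

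Let $D_j$ be the part of the sphere where this maximum is attained by $v_j$. It is the intersection of the sphere with a convex cone, it contains $v_j$, and it lies in the hemisphere centered at $v_j$. In polar coordinates about $v_j$, it therefore consists of arcs $[0,\tau]$ with $\tau\le\pi/2$. On each arc,

$$\int_0^\tau(\cos t-c_k)\sin^{k-2}t\,dt\ge0,$$

because the integrand changes sign once, from positive to negative, and its integral over $[0,\pi/2]$ is zero. Integrating over the arcs and summing over $j$ gives $\mathbb E\max_jv_j^T\theta\ge c_k$. □

Fix $0<\eta<c_k$. Choose unit vectors $\omega_1,\ldots,\omega_m\in\mathbb R^k$, with repetitions allowed, such that

$$\sum_i\omega_i=0,\qquad\sum_i\omega_i\omega_i^T=\frac mkI, \tag{14}$$

and such that, for every 1-Lipschitz function $h$ on the sphere and every $a\in\mathbb R^k$,

$$\frac1m\sum_ih(\omega_i)\ge\mathbb Eh(\theta)-\eta,\qquad\max_i\omega_i^Ta\ge(1-\eta)\|a\|. \tag{15}$$

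Any list whose empirical distribution is sufficiently close to uniform in the weak topology satisfies (15). Taking all its images under signed permutations of the coordinates preserves (15) and gives (14).

Let $\Theta$ be the matrix with rows $\omega_i^T$, and let $\Theta^+=\frac km\Theta^T$. The $k$ columns of $\Theta$ are orthogonal, each has squared length $m/k$, and $q_M=-1$ at each of them.

**Theorem 2.** *For every $k\ge1$ and $\epsilon>0$ there are a simplex $K$ and a quadratic form $q$ with exactly $k$ negative eigenvalues such that, at the barycenter $\bar x$ of $K$, every d.c. cut $f$ satisfies*

$$q(\bar x)-f(\bar x)\ge(\Lambda_k^2-\epsilon)\,\gamma(K,q).$$

*The dimension of $K$ depends on $k$ and $\epsilon$.*

*Proof.* Work in $H=\{x\in\mathbb R^m:\sum x_i=0\}$, which contains the range of $\Theta$. Let $q=q_M$ and

$$K=\{x\in H:x_i\ge-1\text{ for all }i\}.$$

This simplex has barycenter $0$ and vertices $x^j=me_j-\mathbf 1$, where $e_j$ is the $j$th unit vector and $\mathbf 1$ is the vector of ones.

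We first bound the cuts. The matrix $\frac1m\sum_jx^j(x^j)^T=mI-\mathbf 1\mathbf 1^T$ is $m$ times the orthogonal projector onto $H$. For any cut (4) on $H$,

$$r(0)=\ell(0)=\frac1m\sum_j\ell(x^j)\ge\frac1m\sum_jN[x^j]=m\operatorname{tr}N.$$

Since $N[\cdot]\ge-q_M$, the form $N$ is at least $1$ at each column of $\Theta$. Since $N\succeq0$, normalizing these columns gives $\operatorname{tr}N\ge k\cdot k/m$. Hence $r(0)\ge k^2$, whatever the value of $M$.

Next we bound the envelope. For $x\in K$, let $S=\{a:x-\Theta a\in K\}$, with circumcenter $c$ and circumradius $R$. We have $h_S(\omega_i)\le1+x_i$, and $h_{S-c}$ is $R$-Lipschitz. By (14), (15) and Lemma 4,

$$1\ge\frac1m\sum_ih_S(\omega_i)=\frac1m\sum_ih_{S-c}(\omega_i)\ge(c_k-\eta)R.$$

Lemma 3 now gives $\lim_M\gamma(K,q_M)\le(c_k-\eta)^{-2}$. As $\eta\to0$ we have $k^2(c_k-\eta)^2\to\Lambda_k^2$. The claim follows by taking $\eta$ small and then $M$ large. □

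A general convex quadratic underestimator need not have a concave residual. By (8), the next result shows that allowing all such underestimators improves the worst case constant by a factor of at most two. The proof uses the sine transformation from Krivine's bound on the Grothendieck constant [10].

**Proposition 3.** *For every $k\ge1$ and $\epsilon>0$ there are a cube $K$ and a quadratic form $q$ with exactly $k$ negative eigenvalues such that every convex quadratic underestimator $f$ satisfies*

$$\operatorname{err}(f)\ge\Bigl(\frac{k+1}\pi-\epsilon\Bigr)\gamma(K,q).$$

*Proof.* Take $H=\mathbb R^m$, $K=[-1,1]^m$ and $q=q_M$. By (15), every slice has diameter at most $2/(1-\eta)$. Jung's theorem [8] states that a subset of $\mathbb R^k$ of diameter $\Delta$ has squared circumradius at most $k\Delta^2/(2k+2)$. So Lemma 3 gives

$$\lim_M\gamma(K,q_M)\le\frac{2k}{(k+1)(1-\eta)^2}.$$

It remains to prove $\operatorname{err}(f)\ge2k/\pi$ for every $M$.

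Let $\psi(t)=\sin(\arcsin t-t)=t\cos t-\sqrt{1-t^2}\,\sin t$. We claim that its Taylor coefficients are nonnegative. Write $\sqrt{1-t^2}=1-\sum_{j\ge1}b_jt^{2j}$, where $b_1=\frac12$ and $b_j/b_{j-1}=(2j-3)/(2j)\ge\frac14$ for $j\ge2$. The function $\psi$ is odd and has no linear term. For $j\ge1$, its coefficient of $t^{2j+1}$ is

$$(-1)^j\frac{2j}{(2j+1)!}+\sum_{i=0}^{j-1}(-1)^i\frac{b_{j-i}}{(2i+1)!}.$$

For $j=1$ this is $\frac16$. For $j\ge2$, successive terms of the alternating sum have ratio at most $\frac23$ in absolute value. The sum is therefore at least $b_j/3\ge\frac23\,4^{-j}\ge1/(2j)!$, which proves the claim.

The series converges absolutely on $[-1,1]$. By the Schur product theorem, the matrix with entries $\Psi_{ij}=\psi(\omega_i^T\omega_j)$ is positive semidefinite. Its diagonal entries equal $\cos1$.

Let $g$ be a standard Gaussian vector in $\mathbb R^k$, let $\xi$ be a centered Gaussian vector with covariance $\Psi$, and let $\zeta$ be a standard Gaussian scalar independent of $\xi$. Define centered random points of $K$ by

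$$X_i=\operatorname{sign}(\omega_i^Tg),\qquad Y_i=\mathbb E\bigl[\operatorname{sign}(\xi_i+\sqrt{1-\cos1}\,\zeta)\mid\xi\bigr].$$

The signs of two jointly Gaussian standard variables with correlation $t$ have covariance $\frac2\pi\arcsin t$. Using two independent copies of $\zeta$, we get $\mathbb EY_iY_j=\frac2\pi\arcsin\Psi_{ij}$ for all $i,j$, including $i=j$. Since $|\arcsin t-t|<\pi/2$, it follows that

$$\operatorname{Cov}X-\operatorname{Cov}Y=\tfrac2\pi\,\Theta\Theta^T\succeq0.$$

For a convex quadratic underestimator $f$, this gives $\mathbb Ef(Y)\le\mathbb Ef(X)\le\mathbb Eq(X)$. As $q=-1$ at each column of $\Theta$,

$$\operatorname{err}(f)\ge\mathbb Eq(Y)-\mathbb Ef(Y)\ge\mathbb Eq(Y)-\mathbb Eq(X)=\frac{2k}\pi.\qquad\square$$

## 6 Exact relaxations and octagons

We turn from the maximum error to pointwise equality with the envelope. In this section $q=x_1x_2$. Translations and positive scalings of the two variables preserve the McCormick inequalities and the family (2). So we may assume that the smallest box containing $K$ is $[-1,1]^2$. The lower bound of [17], with all values of $\alpha$ included, is then

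$$F(x)=\max\Bigl\{-x_1-x_2-1,\ \ x_1+x_2-1,\ \ \sup_{\alpha>0}f_\alpha(x)\Bigr\}. \tag{16}$$

**Theorem 3.** *Let $K$ be a planar convex body whose smallest enclosing axis-parallel box is $[-1,1]^2$. Then $F=\check q$ on $K$ if and only if $K$ is the convex hull of the points*

$$\begin{array}{llll}(-1,s-1),&(s-1,-1),&(1-s,1),&(1,1-s),\\ (-1,t_1-1),&(t_2-1,-1),&(1-t_3,1),&(1,1-t_4)\end{array} \tag{17}$$

*for some $0<s\le2$ and $t_1,\ldots,t_4\in[0,s]$. In that case the single value $\alpha=1$ suffices in (16).*

*Proof.* Call the intersections of $K$ with the sides of the box its west, south, north and east faces. The McCormick residuals are $(1+x_1)(1+x_2)$ and $(1-x_1)(1-x_2)$. By Lemma 1, the first McCormick function equals $\check q$ precisely on the convex hull $T_-$ of the west and south faces. The second does so precisely on the convex hull $T_+$ of the north and east faces.

Put $\ell_\alpha(x)=x_1-\alpha x_2$ and

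$$d^\alpha=\frac{U_\alpha-L_\alpha}{2\alpha}\,(\alpha,-1).$$

Let $C_\alpha$ be the union of all segments $[z,z+d^\alpha]$ contained in $K$. This set is compact, and each such segment joins the lines $\ell_\alpha=L_\alpha$ and $\ell_\alpha=U_\alpha$. The quadratic part of $f_\alpha$ is $(x_1+\alpha x_2)^2/(4\alpha)$. By Lemma 1, $f_\alpha=\check q$ on $C_\alpha$ and at no other interior point of $K$.

At most one of the sets $C_\alpha$ is nonempty. Indeed, every $v\in K-K$ satisfies

$$-v_1v_2=\frac{\ell_\alpha(v)^2-(v_1+\alpha v_2)^2}{4\alpha}\le\frac{(U_\alpha-L_\alpha)^2}{4\alpha},$$

with equality exactly when $v=\pm d^\alpha$. So if $C_\alpha\ne\emptyset$, then $\pm d^\alpha$ are the only maximizers of $-v_1v_2$ over $K-K$, and this determines $\alpha$. By Proposition 1, one such $\alpha$ exists.

*Necessity.* At an interior point of $K$, the residual of $f_\alpha$ is continuous in $\alpha$ and is at least a positive multiple of $(1+\alpha^2)/\alpha$. So the supremum in (16) is attained there. If $F=\check q$, taking closures gives

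$$K=T_-\cup C_\alpha\cup T_+ \tag{18}$$

for the unique $\alpha$ with $C_\alpha\ne\emptyset$. Write $d=d^\alpha$.

Let $A=(-1,a)$ be the top of the west face and $B=(b,1)$ the left end of the north face. Let $A'$ be the right end of the south face and $B'$ the bottom of the east face.

Suppose first that $(-1,1)\notin K$, so $a<1$ and $b>-1$. The upper boundary function $u(t)=\max\{x_2:(t,x_2)\in K\}$ is concave and continuous, and it is strictly increasing on $[-1,b]$. Consider $p=(t,u(t))$ with $-1<t<b$. We have $T_-\subseteq\{x_2\le a\}$ and $T_+\subseteq\{x_1\ge b\}$, so (18) places $p$ on a segment $[z,z+d]\subseteq K$. If $p\ne z$, then $z$ is strictly above and to the left of $p$, contradicting the monotonicity of $u$. Hence $\ell_\alpha(p)=L_\alpha$ and $p+d\in K$.

By continuity, the line $\ell_\alpha=L_\alpha$ passes through $A$ and $B$, where it leaves the box. Thus

$$K\cap\{\ell_\alpha=L_\alpha\}=[A,B],\qquad[A,B]+d\subseteq K\cap\{\ell_\alpha=U_\alpha\}.$$

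In particular, $\ell_\alpha$ has more than one maximizer over $K$, so $(1,-1)\notin K$. The same argument applied to $-K$ gives

$$K\cap\{\ell_\alpha=U_\alpha\}=[A',B'],\qquad[A',B']-d\subseteq[A,B].$$

Therefore $A'=A+d$ and $B'=B+d$. Writing $d=(\alpha s,-s)$, we get $a=s-1$ and $b=1-\alpha s$. The equation $\ell_\alpha(A)=\ell_\alpha(B)$ then reduces to $\alpha=1$. So $A,A',B,B'$ form the first row of (17).

The case $(1,-1)\notin K$ is symmetric. If both corners belong to $K$, then $C_1$ is the diagonal joining them, and the same conclusion holds with $s=2$.

In all cases $C_\alpha=\operatorname{conv}\{A,A',B,B'\}$. By (18), $K$ is the convex hull of its four faces. Their remaining endpoints give the second row of (17).

*Sufficiency.* Let $K$ be given by (17), and call the points of the first row $A,A',B,B'$. The range of $x_1-x_2$ on $K$ is $[-s,s]$. The part of $K$ with $|x_1+x_2|\le2-s$ is $\operatorname{conv}\{A,A',B,B'\}=C_1$.

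The line $x_1+x_2=s-2$ meets the box in $[A,A']\subseteq T_-$. Every point of (17) strictly below this line is also in $T_-$. Hence the part of $K$ below the line lies in $T_-$. Similarly, the part with $x_1+x_2\ge2-s$ lies in $T_+$. So (18) holds with $\alpha=1$. □

After normalization, the hexagons of [17, Propositions 1 and 3] are the case $t_1=\cdots=t_4=0$. The diamonds of [17, Proposition 4] are the case $t_1=\cdots=t_4=s<2$. Replacing $x_2$ by $-x_2$ gives the corresponding classification for the concave envelope.

## 7 Exact relaxations and products of polytopes

On a diamond, the McCormick inequalities are not needed. The following theorem extends this fact to all dimensions and proves the converse, with every d.c. cut allowed.

**Theorem 4.** *Let $Q$ be nonsingular and let $K$ be a polytope with nonempty interior. The supremum of all d.c. cuts equals $\check q$ on $K$ if and only if*

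$$K=K_V+K_W$$

*for polytopes $K_V\subseteq V$ and $K_W\subseteq W$, where $\mathbb R^n=V\oplus W$ is a $Q$-orthogonal decomposition with $q$ negative definite on $V$ and positive definite on $W$. In that case finitely many cuts suffice.*

*Proof.* Suppose $K$ has this form. The envelope of the concave function $q$ over $K_V$ is the maximum of finitely many affine functions $\phi_j$. Since $q(v+w)=q(v)+q(w)$ for $v\in V$ and $w\in W$, we get $\check q(v+w)=\max_j\phi_j(v)+q(w)$. Each $\phi_j(v)+q(w)$ is a d.c. cut, with $N[v+w]=-q(v)$.

Conversely, suppose the supremum equals $\check q$. At an interior point $x$ it is attained. To see this, note that a nonnegative concave function $r$ on $K$ is bounded by a constant times $r(x)$, where the constant depends only on $K$ and $x$. So a maximizing sequence of cuts has bounded coefficients, and the conditions (4) are closed.

*A decomposition at each generic point.* Let $x$ be an interior point that lies in no proper affine subspace spanned by vertices of $K$. Such points are dense in $K$. Take a cut $f$ with $f(x)=\check q(x)$ and points $z_i$ as in Lemma 1. Let $F_i$ be the face of $K$ that has $z_i$ in its relative interior. Let $W$ be the sum of the direction spaces of the $F_i$, and let $V$ be the span of the vectors $z_i-x$. Then $V\subseteq\ker P$.

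The residual $r$ is concave and nonnegative, and it vanishes at $z_i$, so it vanishes on $F_i$. It follows that $W\subseteq\ker N$ and that the linear part of $\ell$ vanishes on $W$. Thus $r$ is invariant under translation by $W$.

The affine hull of $\bigcup F_i$ is spanned by vertices and contains $x$, so it is $\mathbb R^n$. Hence $V+W=\mathbb R^n$. Also $V\cap W\subseteq\ker Q=\{0\}$. The two subspaces are $Q$-orthogonal, with $q=-N[\cdot]$ on $V$ and $q=P[\cdot]$ on $W$. Since $Q$ is nonsingular, these restrictions are definite. In particular,

$$V=\ker P,\qquad W=\ker N,$$

and their dimensions are fixed by the inertia of $Q$. Each subspace is the $Q$-orthogonal complement of the other. As $K$ has finitely many faces, only finitely many pairs $(V,W)$ arise.

*A finite covering by products.* Let $S$ be the set of $V$-components of the $z_i$. Each is the $V$-component of a vertex of $K$. Define the cell

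$$C=\operatorname{conv}S+\{w\in W:S+w\subseteq K\}.$$

This is a polytope contained in $K$. It contains $x$, because all the $z_i$ have the same $W$-component as $x$. Since $r$ vanishes on $S+W$, Lemma 1 gives $f=\check q$ on $C$.

Only finitely many triples $(V,W,S)$ arise, and we keep one cell and one cut for each. The cells cover a dense subset of $K$, so the $n$-dimensional cells cover $K$. We discard the others.

*All cells have the same decomposition.* Let $C$ and $C'$ be cells, with primes denoting the data of $C'$. Their residuals agree on $C\cap C'$. If this intersection has dimension $n$, then $N=N'$ and the decompositions agree.

If it has dimension $n-1$, then it misses the interior of $C$, so it lies in a facet of $C$. Let $H$ be the direction space of that facet. Because $C$ is a product, $H$ contains $V$ or $W$. The residuals agree on a translate of $H$, so $N[h]=N'[h]$ and $P[h]=P'[h]$ for $h\in H$. Hence $V\subseteq V'$ or $W\subseteq W'$. Comparing dimensions shows that the decompositions agree in this case too.

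Remove from the interior of $K$ all intersections $C\cap C'$ of dimension at most $n-2$. The remaining set is connected. Grouping the cells by their decomposition partitions it into finitely many relatively closed sets. So only one decomposition $(V,W)$ occurs.

*The polytope is a product.* Let $K_W$ be the projection of $K$ to $W$ along $V$. For $w\in K_W$, put $K(w)=\{v\in V:v+w\in K\}$. Each $K(w)$ is a union of sets $\operatorname{conv}S$ from a finite list, so there are finitely many different slices.

For fixed $u$, the function $w\mapsto h_{K(w)}(u)$ is concave, and hence continuous on the relative interior of $K_W$. It takes finitely many values, so it is constant there. Thus $K(w)$ equals a fixed polytope $K_V$ on that relative interior. Taking closures gives $K=K_V+K_W$. □

For $q=x_1x_2$, the subspaces $V$ and $W$ are spanned by $(\alpha,-1)$ and $(\alpha,1)$ for some $\alpha>0$. So the diamonds of [17] are the only convex polygons on which d.c. cuts alone give the envelope of the bilinear term.

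## 8 Conclusions

The relaxations studied here coincide with the convex envelope only under the rigid conditions of Theorems 3 and 4, but their maximum error is controlled on every convex body. With one negative eigenvalue, a single cut obtained from a convex program has the same maximum error as the envelope. With $k$ negative eigenvalues, the optimal dimension-free factor is $\Lambda_k^2$ for d.c. cuts and $k$ for secant cuts.

These results concern one quadratic function at a time, and we have not tested them computationally. For $k\ge2$, Theorem 1 proves that the cut exists but does not give an efficient algorithm to find it. For arbitrary convex quadratic underestimators, the optimal factor lies between $(k+1)/\pi$ and $\Lambda_k^2$, and we have not determined its exact value for $k\ge2$.

## References

[1] F. A. Al-Khayyal and J. E. Falk. Jointly constrained biconvex programming. *Mathematics of Operations Research*, 8:273–286, 1983.

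[2] K. M. Anstreicher. On convex relaxations for quadratically constrained quadratic programming. *Mathematical Programming*, 136:233–251, 2012.

[3] K. M. Anstreicher and S. Burer. Computable representations for convex hulls of low-dimensional quadratic forms. *Mathematical Programming*, 124:33–43, 2010.

[4] I. M. Bomze and M. Locatelli. Undominated d.c. decompositions of quadratic functions and applications to branch-and-bound approaches. *Computational Optimization and Applications*, 28:227–245, 2004.

[5] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970. (General reference for the facts on convex functions used above.)

[6] A. Göß, J. Krause, M. Kuchlbauer, and T. Kuen. On convex envelopes of bilinear terms over polygonal domains. arXiv:2610.39826, 2026.

[7] B. Grünbaum. Projection constants. *Transactions of the American Mathematical Society*, 95:451–465, 1960.

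[8] H. Jung. Über die kleinste Kugel, die eine räumliche Figur einschliesst. *Journal für die reine und angewandte Mathematik*, 123:241–257, 1901.

[9] N. Kalton, S. V. Konyagin, and L. Veselý. Delta-semidefinite and delta-convex quadratic forms in Banach spaces. *Positivity*, 12:221–240, 2008.

[10] J.-L. Krivine. Constantes de Grothendieck et fonctions de type positif sur les sphères. *Advances in Mathematics*, 31:16–30, 1979.

[11] J. T. Linderoth. A simplicial branch-and-bound algorithm for solving quadratically constrained quadratic programs. *Mathematical Programming*, 103:251–282, 2005.

[12] J. Linhart. Kantenlängensumme, mittlere Breite und Umkugelradius konvexer Körper. *Archiv der Mathematik*, 29:558–560, 1977.

[13] M. Locatelli. Polyhedral subdivisions and functional forms for the convex envelopes of bilinear, fractional and other bivariate functions over general polytopes. *Journal of Global Optimization*, 66:629–668, 2016.

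[14] M. Locatelli. Convex envelopes of bivariate functions through the solution of KKT systems. *Journal of Global Optimization*, 72:277–303, 2018.

[15] M. Locatelli and F. Schoen. On convex envelopes for bivariate functions over polytopes. *Mathematical Programming*, 144:65–91, 2014.

[16] G. P. McCormick. Computability of global solutions to factorable nonconvex programs: part I — convex underestimating problems. *Mathematical Programming*, 10:147–175, 1976.

[17] J. E. Mitchell, J.-S. Pang, and B. Yu. Convex quadratic relaxations of nonconvex quadratically constrained quadratic programs. *Optimization Methods and Software*, 29:120–136, 2014. Statement numbers refer to the preprint of June 10, 2011.

[18] D. Rutovitz. Some parameters associated with finite-dimensional Banach spaces. *Journal of the London Mathematical Society*, 40:241–255, 1965.

[19] A. Santana and S. S. Dey. The convex hull of a quadratic constraint over a polytope. *SIAM Journal on Optimization*, 30:2983–2997, 2020.

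[20] M. Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 8:171–176, 1958.

[21] X. J. Zheng, X. L. Sun, and D. Li. Nonconvex quadratically constrained quadratic programming: best D.C. decompositions and their SDP representations. *Journal of Global Optimization*, 50:695–712, 2011.
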